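# Lower bounds on the number of KKT factorization updates in hot starts for direct optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** For a fixed number of states and controls, block structured active set methods update the KKT factorization of a problem with $m$ shooting intervals in $O(m)$ operations. We ask how many updates a hot start needs when the control problem is fixed and only the grid is refined. We study a double integrator with the bound $x\ge0$ and running cost $\frac12u^2+\gamma(t)x$, where $\gamma$ is positive and $C^2$. Controls are piecewise constant, and the bound is imposed at the nodes of a uniform grid. The initial velocity crosses a fixed positive interval on which the continuous solution has a single, smoothly moving junction. For concave $\gamma$ the discrete solution nevertheless passes through $\Theta(m^{3/2}\log^\beta m)$ active sets, where $\beta=\frac12\log_3\frac83$. For an open class of convex $\gamma$ the number is $\Theta(m^{5/2}\log^\beta m)$. In the latter case, random perturbations of order $1/m$ force every exact method that exchanges one constraint at a time to make $\Omega(m)$ updates in expectation. Shifting the constraint by half a step leaves at most $m+1$ active sets.

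**Keywords** Matrix factorization updates · Parametric quadratic programming · Direct multiple shooting · State constraints

**Mathematics Subject Classification** 90C20 · 90C31 · 49M25 · 65Y20

## 1 Introduction

Direct multiple shooting [4] turns an optimal control problem into quadratic programs (QPs) with one block of unknowns per node. Active set methods solve these through a sequence of KKT systems, each differing from its predecessor in one constraint. Kirches, Bock, Schlöder and Sager [8] gave a factorization that can be recovered after such a change in $O(mn^2)$ operations, for $m$ nodes with $n$ unknowns each. They use it within the parametric active set method of [3,6], and name fine discretizations and model predictive control among its applications. In the latter, a new measurement changes the initial value [5]. The method is then *hot started*: it follows the solution from the old initial value to the new one.

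What can be gained from cheaper updates is limited by their number. For a fixed, well behaved control problem there is a natural guess. If a junction time moves monotonically, it passes each node once, which suggests $O(m)$ updates. A perturbation of size $O(1/m)$ should need $O(1)$ updates. We show that both guesses fail for a single state constraint of second order.

### 1.1 Relation to earlier work

The cost of one iteration has been studied further since [8]. Nielsen and Axehill [12] modify Riccati factorizations, Pas and Patrinos [14] update a parallel factorization based on cyclic reduction, and Zaupa et al. [18] give a structured dual method. Our bounds on the number of updates do not depend on the factorization.

Parametric linear and quadratic programs can have exponentially long solution paths, see Murty [11], Gärtner et al. [7], and Mairal and Yu [10]. Those examples choose new data for every dimension and do not address the refinement of one fixed problem. Arnström and Axehill [1] compute worst-case iteration counts for a given finite family of parametric QPs.

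Two recent papers are closest to our question. Papadopoulos and Hintermüller [13] study mesh-dependent iteration counts of primal-dual active set strategies, which exchange many constraints at once. Lamakani and Pistikopoulos [9] observe on an example that a time grid multiplies the critical regions of a parametric control problem. We know of no earlier superlinear bound on the length of a solution path for a fixed control problem under grid refinement.

Some ingredients are classical. The sampled double integrator has a zero at $-1$, cf. Åström et al. [2], which underlies Sect. 3. Robbins [15] found sequences of shrinking arcs in continuous problems with constraints of third order. Those in Sect. 4 occur at second order and are created by the grid. Section 6 uses the known device of constraining B-spline coefficients, cf. [16].

### 1.2 New contributions

For the problem of Sect. 2 we determine, up to constant factors, the number of active sets met during one hot start. It is $m^{3/2}\log^\beta m$ for concave cost weights, including the time-invariant case. It is $m^{5/2}\log^\beta m$ for strictly convex weights that satisfy one further inequality. In the second case the parametric method with the linear algebra of [8] needs $\Omega(m^{7/2}\log^\beta m)$ operations in exact arithmetic. No update procedure can bring an exact path-following method below the order $m^{5/2}\log^\beta m$.

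For the same convex weights we prove a bound that holds for every pivoting rule. Two random initial values within distance $O(1/m)$ have, with probability bounded away from zero, complementary active sets on a fixed part of the horizon.

### 1.3 Structure of the paper

Section 2 introduces the problem and states the results. Section 3 analyzes the discrete boundary arc and Sect. 4 the junction. Section 5 combines the two in a recursion that proves the theorems. Section 6 gives a discretization with a short solution path, and Sect. 7 concludes.

## 2 A state constrained optimal control problem

In this section we solve the continuous problem, discretize it, and state our results. We then collect the optimality conditions used in the proofs.

### 2.1 The continuous problem

**Definition 2.1** (*Control problem*) For a positive weight $\gamma\in C^2[0,1]$, a fixed $\xi\ge0$, and a parameter $\eta$, consider

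$$
\min\int_0^1\big(\tfrac12u^2+\gamma x\big)\,dt\quad\text{s.t.}\quad \ddot x=u,\quad x\ge0,\quad x(0)=\xi,\quad \dot x(0)=\eta. \tag{1}
$$

The function

$$
\Phi(\tau):=\frac12\int_0^\tau\gamma(t)\,t^2\Big(1-\frac t\tau\Big)dt-\frac{3\xi}{\tau}
$$

has a positive derivative on $(0,1]$. Throughout we fix $0<\eta_0<\eta_1<\Phi(1)$ and put $\tau_0:=\Phi^{-1}(\eta_0)$, $\tau_1:=\Phi^{-1}(\eta_1)$. For $\eta=\Phi(\tau)$ the solution of (1) vanishes on $[\tau,1]$. On $[0,\tau]$ it is

$$
x(t)=\frac{\nu(\tau-t)^3}{6}-\int_t^\tau\gamma(r)\frac{(r-t)^3}{6}\,dr,\qquad \nu:=\frac{6\xi+\int_0^\tau\gamma(r)r^3\,dr}{\tau^3}.
$$

Indeed, the initial conditions hold, and $x>0$ on $(0,\tau)$ because $x(t)/(\tau-t)^3$ increases strictly. Stationarity, $u(t)=\int_t^1(r-t)(d\mu-\gamma\,dr)$, holds for the multiplier $\mu$ with an atom $\nu>0$ at $\tau$ and density $\gamma>0$ on $(\tau,1]$. Thus there is one strictly complementary boundary arc, and its entry time increases smoothly with $\eta$.

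We distinguish two classes of weights.

- **(I)** $\gamma$ is concave.
- **(II)** $\gamma''>0$ on $[0,1]$, and $g(t):=\gamma(t)+(1-t)\gamma'(t)$ satisfies $g(\tau_1)<0$.

Condition (II) is open in $C^2$. Since $g'=(1-t)\gamma''$ and $g(1)>0$, it gives a unique and simple zero $\theta\in(\tau_1,1)$ of $g$. With $\xi=0$, an example of (I) is $\gamma=1$, $\eta_1<1/24$. An example of (II) is $\gamma=e^{-4t}$, $\eta_1<\Phi(3/4)$.

### 2.2 Direct multiple shooting discretization

Let $h=1/m$, $t_i=ih$, and $\gamma_i=\gamma(t_i)$. We take piecewise constant controls, integrate the dynamics exactly, and apply the right endpoint rule to $\gamma x$. Position, velocity, and control are measured in units of $h^4$, $h^3$, and $h^2$, respectively. The result is the case $k=0$, $y=\xi m^4$, $v=\eta m^3$ of the following QP.

**Definition 2.2** (*Tail problem $Q_k(y,v)$*)

$$
\begin{aligned}
J_k(y,v):=\min\quad&\tfrac12\sum_{i=k}^{m-1}u_i^2+\sum_{i=k+1}^m\gamma_ix_i\\
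\text{s.t.}\quad&x_{i+1}=x_i+v_i+\tfrac12u_i,\quad v_{i+1}=v_i+u_i,&&k\le i<m,\\
&x_k=y,\quad v_k=v,\quad x_i\ge0,&&k<i\le m.
\end{aligned} \tag{2}
$$

A node $i>k$ is *active* if $x_i=0$ in the solution. The multiplier of its bound is $\mu_i$. We write $S_k(v)$ for the primal-dual solution of $Q_k(0,v)$.

The map from the controls to $(x_{k+1},\dots,x_m)$ is triangular and bijective. Hence (2) is feasible, its constraints are linearly independent, and its primal-dual solution is unique. As usual for such QPs, this solution is continuous and piecewise affine in $(y,v)$.

The factorization of [8] requires definite projected Hessians at each node. This can be arranged by a telescoping term, as in [17]. In the original units the state $z=(x,\dot x)$ has a linear transition map $\mathcal T$ with $|\mathcal T(z,u)|^2\le(1+5h)|z|^2+3hu^2$. Put $\varepsilon_i=(1+6h)^{-i}/10$. Add $\varepsilon_i|z_i|^2-\varepsilon_{i+1}|\mathcal T(z_i,u_i)|^2$ at each node $i<m$, and $\varepsilon_m|z_m|^2$ at node $m$. Together with $\frac h2u_i^2$, every Hessian block becomes positive definite. The added terms sum to $\varepsilon_0|z_0|^2$ on every trajectory, so neither the solution nor $\mu$ changes.

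### 2.3 Bounds for hot starts

Let $K_m$ be the number of distinct active sets of $Q_0(\xi m^4,\eta m^3)$ for $\eta\in[\eta_0,\eta_1]$, and let

$$
\beta:=\tfrac12\log_3\tfrac83=0.446\ldots
$$

Positive constants $c,C$ and all implied constants depend only on the fixed data. We always assume that $m$ is sufficiently large.

**Theorem 2.3** (Length of the solution path) *For every positive $\gamma\in C^2[0,1]$, $\xi\ge0$, and $0<\eta_0<\eta_1<\Phi(1)$, we have $K_m=\Omega(m^{3/2}\log^\beta m)$. Moreover,*

$$
K_m=\Theta(m^{3/2}\log^\beta m)\ \text{ in case (I)},\qquad K_m=\Theta(m^{5/2}\log^\beta m)\ \text{ in case (II)}.
$$

In case (II), fix any $\theta_0,\theta_1$ with $\tau_1<\theta_0<\theta_1<\theta$. A solution has *parity* $e\in\{0,1\}$ if every node with $t_i\in[\theta_0,\theta_1]$ satisfies $x_i>0$ when $i\equiv e\pmod 2$, and $\mu_i>0$ otherwise.

**Theorem 2.4** (Small perturbations) *Assume (II). There are $c,C>0$ with the following property. For every interval $\mathcal I\subset[\eta_0,\eta_1]$ of length at least $C/m$ and each $e\in\{0,1\}$, the set of $\eta\in\mathcal I$ whose solution has parity $e$ has measure at least $c|\mathcal I|$.*

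**Corollary 2.5** (Number of updates) *In exact arithmetic the following hold.*

1. *A parametric active set method that follows the solution from $\eta_0$ to $\eta_1$ changes its working set at least $(K_m-3)/2$ times. If it forms each step explicitly, it needs $\Omega(mK_m)$ operations.*
2. *Assume (II), and let $\eta,\eta'$ be independent and uniform in an interval $\mathcal I$ as in Theorem 2.4. Any method that passes from an optimal working set for $\eta$ to one for $\eta'$ by single additions and deletions makes $\Omega(m)$ of them in expectation.*

*Proof* While the working set is unchanged, each $x_i$ is affine and nonnegative in $\eta$. The active set is therefore constant in the interior of that parameter interval. A path with $r$ such intervals has at most $2r+1$ active sets, which proves 1.

For 2, the two solutions have opposite parities with probability at least $2c^2$. An optimal working set contains all nodes with $\mu_i>0$ and none with $x_i>0$. The two working sets then differ at every node in $[\theta_0,\theta_1]$. ∎

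Conversely, the path has at most $K_m$ affine pieces, since convex combinations of solutions with the same active set are again solutions.

### 2.4 Optimality conditions

Write $\delta^2z_i:=z_{i-1}-2z_i+z_{i+1}$, and define

$$
\rho_i:=\mu_i-\gamma_i,\qquad s_j:=\sum_{i>j}\rho_i,\qquad w_j:=\sum_{i>j}(i-j)\rho_i .
$$

Then $s_j=w_j-w_{j+1}$ and $\delta^2w_i=\rho_i$. Since $\partial x_i/\partial u_j=i-j-\frac12$ for $i>j$, stationarity in (2) reads

$$
u_j=\sum_{i>j}\big(i-j-\tfrac12\big)\rho_i=\tfrac12(w_j+w_{j+1}). \tag{3}
$$

Together with feasibility, $\mu_i\ge0$, and $\mu_ix_i=0$, this characterizes the solution. Its restriction to the nodes from $j$ on solves $Q_j(x_j,v_j)$ with the same multipliers. By Lagrangian duality, $(-s_k,-w_k)$ is a subgradient of the convex function $J_k\ge0$. We write $s_k(v)$ and $w_k(v)$ for the values in $S_k(v)$. In particular, $w_k(\cdot)$ is nonincreasing.

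Put $\sigma_i:=16x_i-4w_i$. The dynamics give $u_i=2(x_{i+1}-x_i-v_i)$ and $v_{i-1}+v_i=2(x_i-x_{i-1})$. With (3) and $\delta^2w_i=\rho_i$ we obtain successively

$$
\begin{aligned}
\sigma_i+\sigma_{i+1}&=32x_i+16v_i,&&k\le i<m,\\
\sigma_{i-1}+2\sigma_i+\sigma_{i+1}&=64x_i,&&k<i<m,\\
\mu_i&=\gamma_i+\sigma_i-24x_i+4(x_{i-1}+x_{i+1}),&&k<i<m,\\
\mu_m&=\gamma_m+4x_{m-1}-\tfrac14\sigma_{m-1},\qquad \sigma_m=16x_m.
\end{aligned} \tag{4}
$$

These identities do not use any sign conditions.

Finally, $S_k(b)$ can be extended backwards by $x_{k-1}=0$, $v_{k-1}=-b$, $u_{k-1}=2b$. Equation (3) for $j=k-1$ then determines $\mu_k$. We call this extension the *reflection* of $S_k(b)$. It equals $S_{k-1}(-b)$ whenever $\mu_k\ge0$.

## 3 The discrete boundary arc

In this section we describe trajectories that leave the bound with a small velocity. A node $i$ is called *$k$-odd* or *$k$-even* according to the parity of $i-k$. Let $\gamma_{\min}:=\min\gamma$ and $b_0:=\gamma_{\min}/20$. We fix $\tau_1<\tau_2<\tau_3<1$, with $\tau_3<\theta_0$ in case (II).

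### 3.1 Every second node is active

**Lemma 3.1** *Let $k\le m-2$ and $0\le b\le b_0$. In $S_k(b)$, all $k$-even nodes $i>k$ and the node $m$ have $x_i=0$ and $\mu_i>0$. The sequence $\psi_i:=(-1)^{i-k}\sigma_i$ satisfies*

$$
\psi_k-\psi_{k+1}=16b,\qquad \delta^2\psi_i=64x_i\quad(k<i<m),\qquad\psi_m=0, \tag{5}
$$

$$
\mu_i+24x_i=\gamma_i-\psi_i\qquad(i<m\ \text{and } i\ k\text{-odd}). \tag{6}
$$

*If $q$ is the last inactive node, then $\psi_q\ge\gamma_{\min}/2$. If $k\ge1$, then $S_{k-1}(-b)$ is the reflection of $S_k(b)$.*

*Proof* Solve (2) with the bounds at the $k$-even nodes and at $m$ replaced by equalities. Then (5) and (6) follow from (4), and $\psi$ is convex. It remains to show that the equalities have positive multipliers.

If all nodes are active, then $\psi_i=16b(m-i)$. Otherwise $\psi_q=\gamma_q-24x_q$, and $\psi$ is affine on $[q,m]$ with slope $-\psi_q/(m-q)\le24x_q$. By (5) this slope is at least $64x_q-16b$. Hence $24x_q\le9.6\,b$, and $\psi_q\ge\gamma_{\min}/2$.

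In both cases the last slope of $\psi$ is nonpositive. So $\psi\ge0$, and $\psi_{m-1}\le16b$ by convexity. Now (4) gives $\mu_i\ge\gamma_i$ at the $k$-even nodes $i<m$, and $\mu_m\ge\gamma_m-4b>0$. For the reflection it gives $\mu_k=\gamma_k+\psi_k+4x_{k+1}>0$. ∎

### 3.2 The remaining nodes

**Lemma 3.2** *Let $k\le\tau_3m$ and $0\le b\le b_0$.*

1. *In case (I), all nodes in $[k+3,m-3]$ are active in $S_k(b)$.*
2. *In case (II), the inactive nodes beyond $k+1$, if there are any, are exactly the $k$-odd nodes of an interval $[p,q]$ with $q=\theta m+O(1)$. At most four nodes have $x_i=\mu_i=0$.*

*Consequently, the number of active sets for $b\in[0,b_0]$ is $O(1)$ in case (I) and $O(m)$ in case (II).*

*Proof* Let $Dz_i:=z_{i-2}-2z_i+z_{i+2}$ and $\kappa_i:=D\gamma_i$. For $k$-odd $i\in[k+3,m-3]$, (5) gives $D\psi_i=128x_i$. Applying $D$ to (6) yields

$$
D\mu_i+80x_i+24(x_{i-2}+x_{i+2})=\kappa_i. \tag{7}
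$$

If $x_i>0$, then $\mu_i=0$ and $D\mu_i\ge0$, so

$$
80x_i\le\kappa_i. \tag{8}
$$

This proves 1, where $\kappa_i\le0$.

In case (II) we have $\kappa_i=\Theta(m^{-2})$ and $\kappa_{i\pm2}\le\frac32\kappa_i$. Equations (7) and (8) imply

$$
D\mu_i+80x_i\ge\kappa_i/10 \tag{9}
$$

for $k$-odd $i\in[k+5,m-5]$, and also for $i=k+3$ if $x_{k+1}=0$. At these nodes $D\mu_i\ge0$, with strict inequality at the active ones.

Thus $\mu$ is nonnegative and convex along the $k$-odd nodes of $[k+3,m-3]$. Its zeros there are consecutive, and all except possibly the first and the last are inactive. So the inactive nodes in this range are consecutive too. Only two $k$-odd nodes below $m$ lie outside the range, which gives the bound of four.

Let $q\ge k+3$ be the last inactive node. Convexity of $\psi$ and (6) give

$$
\gamma_{k+1}\ge\psi_{k+1}\ge\psi_q\,\frac{m-k-1}{m-q}.
$$

Hence $m-q\ge cm$, and in particular $q\le m-5$. Put $d_i:=\gamma_i-\psi_q(m-i)/(m-q)$. By convexity $d_i\ge\gamma_i-\psi_i$, so $d_{q\pm2}\ge0$. Moreover $0\le d_q=24x_q\le\kappa_q$ and $Dd_q=\kappa_q$. It follows that $d_q$ and $d_{q+2}$ are $O(m^{-2})$, and

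$$
(m-q)(\gamma_{q+2}-\gamma_q)+2\gamma_q=(m-q)(d_{q+2}-d_q)+2d_q=O(1/m).
$$

The left side is $2g(t_q)+O(1/m)$. Since $\theta$ is the only zero of $g$ and is simple, $q=\theta m+O(1)$. ∎

### 3.3 Long alternating patterns

**Lemma 3.3** *Assume (II) and $k\le\tau_3m$. There are $0<b^-<b^*<b_0$ such that $S_k(b)$ has parity $k+1\bmod2$ for all $b\in[b^-,b^*]$, and*

$$
w_k(b^-)-w_k(b^*)\ge c. \tag{10}
$$

*Moreover, at least $cm$ distinct active sets occur for $b\in[0,b_0]$.*

*Proof* At $b=0$ we have $x=0$ and $\mu=\gamma$. Let $b^*$ be the supremum of all $b\le b_0$ such that $\mu_{k+1}>0$ on $[0,b]$. On $[0,b^*]$ we have $x_{k+1}=0$, so $\sum_ix_i=O(1/m)$ by Lemma 3.2 and (8). Then (5) and (6) give

$$
\gamma_{k+1}\ge\psi_{k+1}\ge(m-k-1)(16b-C/m).
$$

Hence $b^*=O(1/m)<b_0$, and $\mu_{k+1}=0$ at $b^*$.

We claim that there is a constant $c_0\in(0,\gamma_{\min})$ such that $b\in[0,b^*]$ and $\mu_{k+1}\le c_0$ imply the asserted parity.

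Suppose first that all nodes are active. Then $\psi_i=16b(m-i)$, and $\psi_i\le\gamma_i$ at a $k$-odd node $i=\theta m+O(1)$. Therefore

$$
\mu_{k+1}\ge(1-t_{k+1})\Big(\frac{\gamma_{k+1}}{1-t_{k+1}}-\frac{\gamma_i}{1-t_i}\Big)\ge c,
$$

because $\gamma(t)/(1-t)$ has derivative $g(t)/(1-t)^2<0$ on $[0,\theta)$. A small $c_0$ excludes this case.

Otherwise let $p=k+1+2r$ be the first inactive node. We have $\mu_{p-2}\ge\mu_p=0$, and (9) gives $D\mu_i\ge cm^{-2}$ at the $k$-odd nodes of $[k+3,p-2]$. Summing twice, we find $\mu_{k+1}\ge c\,r(r-1)/m^2$. For small $c_0$ this forces $p\le\theta_0m$. Lemmas 3.1 and 3.2 now prove the claim.

Let $b^-$ be the last point before $b^*$ at which $\mu_{k+1}=c_0$. On $[0,b^*]$ we have $\mu_{k+1}=\gamma_{k+1}+4w_k(b)+16b$, which gives (10) with $c=c_0/4$.

Finally, the number of inactive nodes goes from zero to at least $cm$ on $[0,b^*]$. Between a breakpoint and an adjacent affine piece, only nodes with $x_i=\mu_i=0$ at the breakpoint can change status. The number therefore moves in steps of at most four. ∎

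## 4 The discrete junction

In this section we treat large velocities. A trajectory that stays off the bound for $L$ intervals will turn out to return with a velocity of order up to $L$, of either sign. This starts a further excursion, with a length of order up to $L^{1/3}$.

### 4.1 Estimates for the tail problem

We use the spline coefficients $a_i:=x_i+\frac12v_i$ and $a_{k-1}:=x_k-\frac12v_k$. They satisfy

$$
x_i=\tfrac12(a_{i-1}+a_i),\qquad v_i=a_i-a_{i-1},\qquad u_i=\delta^2a_i, \tag{11}
$$

and $a_{k+1},\dots,a_m$ may be chosen freely. Let $b_-:=\max(-b,0)$.

**Lemma 4.1** *Let $k<m$. Then $J_k(y,v)\le C(1+y^2+v^2)$, and $J_k(0,b)\le Cb^{5/3}$ for $b\ge1$. There is a constant $B_0\ge1$ such that, for $b\ge B_0$, the solution $S_k(-b)$ is the reflection of $S_{k+1}(b)$ and*

$$
w_k(-b)=4b-w_{k+1}(b). \tag{12}
$$

*For all real $b$,*

$$
w_k(b)=4b_-+O\big((1+|b|)^{2/3}\big),\qquad s_k(b)=4b_-+O\big((1+|b|)^{2/3}\big). \tag{13}
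$$

*Proof* The choice $a_{k+1}=|a_k|$, followed by zeros, is feasible and gives the first bound. Since $J_k\ge0$, its subgradients are therefore uniformly bounded on bounded sets. This proves (13) for bounded $b$.

Let $b\ge1$, $|y|\le b/4$, and $b/2\le v\le2b$, so that $a_k\ge0$. With $\ell=b^{1/3}$, choose

$$
a_{k+j}=(a_k+jv)\max(1-j/\ell,0)^2,\qquad j\ge0.
$$

This trajectory is feasible. It has $O(\ell)$ nonzero controls of size $O(b/\ell)$ and $O(\ell)$ nonzero positions of size $O(b\ell)$. Hence $J_k(y,v)\le Cb^{5/3}$. Apply the subgradient inequality at $(0,b)$ to the points $(\pm b/4,b)$ and $(0,b\pm b/2)$. It gives (13) for $b\ge1$.

In the reflection of $S_{k+1}(b)$, (3) gives $w_k=4b-w_{k+1}(b)$ and $s_k=4b-2w_{k+1}(b)$. So $\mu_{k+1}=\gamma_{k+1}+s_k-s_{k+1}(b)=4b+O(b^{2/3})$, which is positive for $b\ge B_0$. This proves the remaining assertions. ∎

From now on, put $N:=m$ in case (II) and $N:=1$ otherwise.

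**Lemma 4.2** *Assume (I) or (II), and let $k\le\tau_2m$. As $b$ ranges over any fixed bounded interval, $S_k(b)$ has $O(N)$ distinct active sets.*

*Proof* By Lemma 4.1, $\sum u_i^2$ and $\sum x_i$ are bounded. Since $v_i=x_{i+1}-x_i-\frac12u_i$, only $O(1)$ nodes have $|v_i|>b_0$. Inside a stretch of inactive nodes we have $\delta^2u_i=\frac12(\rho_i+\rho_{i+1})\le-\gamma_{\min}$. As $u$ is bounded, these stretches have bounded length.

There is thus an active node $j\le k+C$ with $|v_j|\le b_0$. The node $j$ and the active set up to $j$ can be chosen in $O(1)$ ways. The remainder is $S_j(v_j)$, which for $v_j<0$ is the reflection of $S_{j+1}(-v_j)$ by Lemma 3.1. Lemma 3.2 leaves $O(N)$ possibilities for it. ∎

### 4.2 One excursion

Let $y\ge0$ and $j=k+L<m$. Define

$$
G(r):=\frac{r^3}6+\frac r{12},\qquad P:=\frac{y+\sum_{l=1}^{L-1}\gamma_{k+l}G(l)}{G(L)},\qquad V:=\frac12\sum_{l=1}^{L-1}\gamma_{k+l}\,l^2-\frac12PL^2,
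$$

$$
\varphi(b):=V-\frac{4L^2-1}{2L^2+1}\,b+\frac{L(L^2-1)}{2L^2+1}\,w_j(b). \tag{14}
$$

Note that $P\ge cL$ for $L\ge2$. The function $\varphi$ is continuous, piecewise affine, and strictly decreasing.

**Lemma 4.3** (Return velocities) *There are constants $L_0\ge3$ and $C_0$ such that the following hold for $L\ge L_0$.*

1. *If $j$ is the first active node of $Q_k(y,v)$ and $b=v_j$, then $v=\varphi(b)$ and $4|b|\le P(1+C_0L^{-1/3})$.*
2. *If $4|b|\le P(1-C_0L^{-1/3})$, then $j$ is the first active node of $Q_k(y,\varphi(b))$, and $v_j=b$.*

*In both cases $\varphi(b)=V+O(LP)$.*

*Proof* Consider a trajectory that coincides with $S_j(b)$ from node $j$ on, satisfies (3), and has $\mu_i=0$ for $k<i<j$. Write $w=w_j(b)$, $s=s_j(b)$, and $T=s_{j-1}$. Then $\mu_j=\gamma_j+T-s$, and

$$
u_{j-r}=w+\big(r-\tfrac12\big)T-\sum_{l=1}^{r-1}\gamma_{j-l}\big(r-l-\tfrac12\big),\qquad 1\le r\le L.
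$$

We integrate backwards, using $\sum_{l=1}^r(r-l+\frac12)(l-\frac12)=G(r)$. This gives

$$
x_{j-r}=G(r)\big(T-R(r)-E(r)\big), \tag{15}
$$

where

$$
R(r):=\sum_{l=1}^{r-1}\gamma_{j-l}\frac{G(r-l)}{G(r)},\qquad E(r):=\frac{12b-6wr}{2r^2+1}.
$$

Hence $x_k=y$ is equivalent to $T=P+E(L)$. With this value,

$$
v_k=b-Lw-\tfrac12TL^2+\tfrac12\sum_{l=1}^{L-1}\gamma_{k+l}\,l^2=\varphi(b).
$$

By (13), $|E(L)|\le C(1+|b|)/L$. Also $P^{2/3}+P/L\le CPL^{-1/3}$.

*Part 1.* The inequality $x_{j-1}>0$ gives $4b-2w<T$, and $\mu_j\ge0$ gives $s\le T+\gamma_j$. Use the first if $b\ge0$ and the second if $b<0$. With (13) we obtain

$$
4|b|\le P+C(1+|b|)/L+C(1+|b|)^{2/3}.
$$

For large $L_0$ this implies first $|b|\le CP$, and then the assertion.

*Part 2.* Take $T=P+E(L)$. We have to show that $\mu_j\ge0$ and that (15) is positive for $1\le r<L$. By (13),

$$
s\le4|b|+CP^{2/3},\qquad E(r)\le4|b|+CP^{2/3},\qquad |E(r+1)-E(r)|\le CP/r^2 .
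$$

The middle estimate uses only $w\ge-CP^{2/3}$. Furthermore $R(r)\le Cr$. If $C_0$ is large, these bounds give $\mu_j>0$, and positivity of (15) for $r\le P^{2/3}$.

For the remaining $r$ we show that $R(r+1)-R(r)\ge c$ whenever $r\ge2$. We have $G'(r)/G(r)=1/r+4r/(2r^2+1)$, and both terms decrease on $[1,\infty)$. Thus, for real $r\ge l+1$,

$$
\frac{d}{dr}\frac{G(r-l)}{G(r)}\ge\frac{G(r-l)}{G(r)}\cdot\frac l{r^2}.
$$

The right side is nonnegative, and it is at least $l/(8r^2)$ for $l\le r/2$. Summation over $l$ gives the bound on $R$.

For large $L_0$, the sequence $R+E$ therefore increases strictly for $P^{2/3}<r\le L$. Since $R(L)+E(L)\le T$, (15) is positive for these $r<L$ as well.

The last assertion follows from (14) and $|b|,|w|\le CP$. ∎

### 4.3 Length of an excursion

We evaluate $P$ and $V$ using $G(l)/G(L)=(l/L)^3+O(L^{-2})$. Let $b$ be as in either part of Lemma 4.3.

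For $y=0$ we get $P=\Theta(L)$ and, after enlarging $L_0$, $\varphi(b)=\Theta(L^3)$. If moreover $L^2\le m$, then $\gamma_{k+l}=\gamma_k+O(1/L)$ for $l\le L+1$, and

$$
P=\tfrac14\gamma_kL+O(1),\qquad\varphi(b)=\tfrac1{24}\gamma_kL^3+O(L^2). \tag{16}
$$

For $k=0$, $y=\xi m^4$, and $L\ge cm$, a Riemann sum gives

$$
P=\Theta(m),\qquad\varphi(b)=m^3\,\Phi(L/m)+O(m^2). \tag{17}
$$

Short excursions are excluded by their cost. If $y\ge0$, $v>0$, and $x_{k+L}=0$, then $Lv\le L^{3/2}\|u\|_2$ by the Cauchy–Schwarz inequality. Hence

$$
v^2\le2L\,J_k(y,v). \tag{18}
$$

By Lemma 4.1 we may therefore fix $B\ge B_0$ such that $S_k(v)$ has no active node in $(k,k+L_0]$ for $v\ge B$. In the full problem, the control $u=0$ is feasible and has cost $O(m^5)$. So (18) shows that its first active node satisfies $L\ge cm$.

## 5 Counting the active sets

In this section we iterate Lemma 4.3. Each excursion length contributes two smaller copies of the solution path, one for each sign of the return velocity.

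### 5.1 The recursion

Put $I_k(\lambda):=[B,\gamma_k\lambda^3/24]$, which may be empty. Let $F_k(\lambda)$ be the number of active sets of $S_k(v)$ for $v\in I_k(\lambda)$. Call $(k,\lambda)$ *admissible* if $2\le\lambda\le m^{2/5}$ and $k+2\lambda\le\tau_2m$.

There are constants $C_1\ge2$ and $L_1\ge L_0$ such that, with

$$
j=k+L,\qquad\lambda_L^\pm:=(3L/2)^{1/3}\pm C_1,
$$

the following two statements hold for all admissible pairs.

- **(a)** Suppose $v\in I_k(\lambda)$ and the first active node of $S_k(v)$ is $j<m$. Then $L_0\le L\le\lambda+C_1$, and $v_j$ lies in $[-B,B]$, in $I_j(\lambda_L^+)$, or in $-I_{j+1}(\lambda_L^+)$.
- **(b)** Suppose $L_1\le L\le\lambda-C_1$ and $b$ lies in $[0,b_0]$, in $I_j(\lambda_L^-)$, or in $-I_{j+1}(\lambda_L^-)$. Then $\varphi(b)\in I_k(\lambda)$, and $S_k(\varphi(b))$ has first active node $j$ and $v_j=b$.

Indeed, in (a) the estimate $\varphi(b)=\Theta(L^3)$ gives $L\le C\lambda$. So $L^2\le m$ in both statements, and (16) applies. The two thresholds for $|b|$ in Lemma 4.3 then have the form

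$$
\frac{\gamma_kL}{16}\big(1+O(L^{-1/3})\big)=\frac{\gamma_i}{24}\Big((3L/2)^{1/3}+O(1)\Big)^3,\qquad i\in\{j,j+1\}.
$$

At most two active sets contain no node below $m$. In cases (I) and (II), statement (a) and Lemmas 4.1 and 4.2 therefore give, for $\lambda$ above a constant,

$$
F_k(\lambda)\le2+\sum_{L_0\le L\le\lambda+C_1}\big(F_{k+L}(\lambda_L^+)+F_{k+L+1}(\lambda_L^+)+CN\big). \tag{19}
$$

Different values of $L$ give different active sets. For fixed $L$, node $j+1$ is inactive if $b\ge B$ and active if $b\le-B$. So (b) gives, for every positive weight,

$$
F_k(\lambda)\ge\sum_{L_1\le L\le\lambda-C_1}\big(F_{k+L}(\lambda_L^-)+F_{k+L+1}(\lambda_L^-)\big). \tag{20}
$$

Put $\lambda_1:=L_1+C_1+1$. Taking $L=L_1$ and $b\in[0,b_0]$ in (b), we also find

$$
F_k(\lambda)\ge cN\qquad\text{for }\lambda\ge\lambda_1. \tag{21}
$$

In case (II) this uses Lemma 3.3.

### 5.2 Solution of the recursion

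**Lemma 5.1** *Let $f(\lambda):=\lambda^{3/2}\log^\beta\lambda$. For admissible $(k,\lambda)$ with $\lambda\ge\lambda_1$ we have $F_k(\lambda)\ge cNf(\lambda)$. In cases (I) and (II) we also have $F_k(\lambda)\le CNf(\lambda)$.*

*Proof* We have $f(\lambda_L^\pm)=(3L/2)^{1/2}\,3^{-\beta}\log^\beta L\,\big(1+O(1/\log L)\big)$. Summing from a constant up to $\lambda+O(1)$ yields

$$
\sum_L2f(\lambda_L^\pm)=\sqrt{8/3}\;3^{-\beta}f(\lambda)\big(1+O(1/\log\lambda)\big)=f(\lambda)\big(1+O(1/\log\lambda)\big). \tag{22}
$$

This identity determines $\beta$.

Let $\Lambda_0$ be a large constant and $\Lambda_{r+1}:=\Lambda_r^2$. Suppose $(k,\lambda)$ is admissible with $\Lambda_r<\lambda\le\Lambda_{r+1}$. From (20) we drop the boundedly many terms with $\lambda_L^-<\lambda_1$. All remaining pairs on the right of (19) and (20) are admissible, and their second entries are at most $\sqrt\lambda\le\Lambda_r$.

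Let $A_r^+$ be the supremum of $F_k(\lambda)/(Nf(\lambda))$ over admissible pairs with $\lambda\le\Lambda_r$. Let $A_r^-$ be the infimum over those with $\lambda_1\le\lambda\le\Lambda_r$. Lemma 4.2 and (21) bound $A_0^+$ from above and $A_0^-$ away from zero, independently of $m$. By (22),

$$
A_{r+1}^+\le\Big(1+\frac C{\log\Lambda_r}\Big)A_r^++\frac{C}{\sqrt{\Lambda_r}},\qquad A_{r+1}^-\ge\Big(1-\frac C{\log\Lambda_r}\Big)A_r^-,
$$

where $C$ does not depend on $\Lambda_0$. Since $\log\Lambda_r=2^r\log\Lambda_0$, the errors are summable. Choosing $\log\Lambda_0>2C$ proves both bounds. ∎

*Proof of Theorem 2.3* Apart from at most two active sets, the first active node $L$ of the full problem satisfies $cm\le L<m$. By Lemma 4.3 and (17), $L\le\tau_1m+O(1)$ and $|v_L|\le Cm$. For each such $L$ the number of active sets is at most

$$
F_L(Cm^{1/3})+F_{L+1}(Cm^{1/3})+CN=O(Nm^{1/2}\log^\beta m)
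$$

in cases (I) and (II). This gives the upper bounds.

Conversely, let $\tau_0m+C\le L\le\tau_1m-C$. By Lemma 4.3 and (17), every $b$ with $|b|\le cm$ occurs as the velocity at the first active node $L$ for some $\eta\in[\eta_0,\eta_1]$. Each of these $\Theta(m)$ values of $L$ contributes at least $F_L(cm^{1/3})=\Omega(Nm^{1/2}\log^\beta m)$ active sets. ∎

### 5.3 Frequency of the alternating patterns

*Proof of Theorem 2.4* Fix $e$. Let $M_k(\lambda)$ be $24/\gamma_k$ times the measure of the set of $v\in I_k(\lambda)$ for which $S_k(v)$ has parity $e$. We first show that

$$
M_k(\lambda)\ge c\lambda^3\qquad\text{for admissible }(k,\lambda)\text{ with }\lambda\ge\lambda_1. \tag{23}
$$

Choose $L\in\{L_1,L_1+1\}$ with $k+L+1\equiv e\pmod 2$, and take the interval $[b^-,b^*]$ of Lemma 3.3 at node $j=k+L$. By (10) and (14), its image under $\varphi$ has length at least $c$. Statement (b) gives $M_k(\lambda)\ge c$, which is (23) for bounded $\lambda$.

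Now let $L\ge L_0$ be arbitrary and $b<-B$. By (12) and the monotonicity of $w_{j+1}$, we have $w_j'(b)\le-4$ wherever the derivative exists. Hence, for every $y\ge0$,

$$
|\varphi'(b)|\ge\frac{4L^2-1+4L(L^2-1)}{2L^2+1}\ge2L. \tag{24}
$$

We use only the negative return velocities in (b). The parameter sets belonging to different $L$ are disjoint, so

$$
M_k(\lambda)\ge\sum_{L_1\le L\le\lambda-C_1}2L\,\frac{\gamma_{k+L+1}}{\gamma_k}\,M_{k+L+1}(\lambda_L^-).
$$

After dropping the terms with $\lambda_L^-<\lambda_1$, we have

$$
\sum_L2L\,\frac{\gamma_{k+L+1}}{\gamma_k}(\lambda_L^-)^3=\lambda^3\big(1+O(\lambda^{-1/3})\big).
$$

In the induction of Lemma 5.1, the infimum of $M_k(\lambda)/\lambda^3$ is thus multiplied by at least $1-C\Lambda_r^{-1/3}$ in step $r$. For large $\Lambda_0$ the product of these factors is positive. This proves (23).

We return to the full problem. If $m|\mathcal I|$ exceeds a suitable constant, (17) provides at least $cm|\mathcal I|$ values of $L$ for which $\varphi(b)/m^3\in\mathcal I$ whenever $|b|\le cm$. For each of them, (23) gives a set of return velocities in $[-cm,-B]$ that has measure $\Omega(m)$ and produces parity $e$. By (24), the corresponding values of $\eta$ have measure at least $2L\cdot\Omega(m)/m^3=\Omega(1/m)$. These sets are disjoint for different $L$, and summation completes the proof. ∎

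## 6 A discretization with a short solution path

In this section we show that the growth in Theorem 2.3 depends on how the bound is imposed. Replace $x_i\ge0$ by $a_i\ge0$. In the original units this reads

$$
x(t_i)+\tfrac h2\,\dot x(t_i)\ge0,\qquad1\le i\le m. \tag{25}
$$

This is a point constraint at a single node, so the block structure of [8] is retained. On $[t_i,t_{i+1}]$ the trajectory is a parabola with Bézier coefficients $x_i,a_i,x_{i+1}$. For $\xi,\eta\ge0$, (11) and (25) therefore imply $x(t)\ge0$ for all $t$.

**Theorem 6.1** *Let $\gamma>0$ and $\xi,\eta\ge0$. With the constraints (25), the active set is empty or of the form $\{k,\dots,m\}$. Every segment of such initial values thus has at most $m+1$ active sets and at most $m+1$ affine pieces.*

*Proof* Put $u_m=u_{m+1}=0$ and $\gamma_{m+1}=0$. By (11), stationarity with respect to $a_i$ reads

$$
\delta^2u_i=\mu_i-\tfrac12(\gamma_i+\gamma_{i+1}),\qquad1\le i\le m.
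$$

So $\delta^2u_i<0$ at inactive nodes. Suppose that $k$ is active and $k+1\le m$ is not. Since $a_0\ge0$, we have $u_k=a_{k-1}+a_{k+1}>0$.

If no later node is active, then $u_m=u_{m+1}=0$ and strict concavity give $u_k<0$, a contradiction. Otherwise let $j$ be the next active node. Then $u_j\ge0$, and concavity gives $u\ge0$ on $[k,j]$. Hence $a$ is convex on $[k,j]$ and vanishes at both ends. This contradicts $a_{k+1}>0$. ∎

## 7 Summary and outlook

We have counted the active sets of a hot start for one fixed control problem with a second order state constraint. Two effects of the grid multiply. Nested excursions at the junction produce the factor $m^{3/2}\log^\beta m$. Under condition (II), alternating patterns on the boundary arc contribute a further factor $m$. The same patterns force $\Omega(m)$ expected updates after random perturbations of order $1/m$, whatever the pivoting rule. Faster versions of the updates in [8] cannot reduce these counts. For this problem, the constraint (25) shortens the path to at most $m+1$ pieces.

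The results are asymptotic and concern exact solutions. By (8), the gaps in the alternating pattern are $O(h^6)$ in the original units, so a solver with a fixed feasibility tolerance need not resolve them on fine grids. We have not determined the number of updates as a joint function of $m$ and the tolerance. The exponents for general dynamics, for several constraints, and for constraints of higher order also remain open.

## References

1. Arnström, D., Axehill, D.: A unifying complexity certification framework for active-set methods for convex quadratic programming. IEEE Trans. Autom. Control **67**(6) (2022)
2. Åström, K.J., Hagander, P., Sternby, J.: Zeros of sampled systems. Automatica **20**(1), 31–38 (1984)
3. Best, M.: An algorithm for the solution of the parametric quadratic programming problem. In: Applied Mathematics and Parallel Computing, pp. 57–76. Physica-Verlag, Heidelberg (1996)
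4. Bock, H.G., Plitt, K.: A multiple shooting algorithm for direct solution of optimal control problems. In: Proc. 9th IFAC World Congress, pp. 242–247 (1984)
5. Diehl, M., Bock, H.G., Schlöder, J.P., Findeisen, R., Nagy, Z., Allgöwer, F.: Real-time optimization and nonlinear model predictive control of processes governed by differential-algebraic equations. J. Process Control **12**(4), 577–585 (2002)
6. Ferreau, H.J., Bock, H.G., Diehl, M.: An online active set strategy to overcome the limitations of explicit MPC. Int. J. Robust Nonlinear Control **18**(8), 816–830 (2008)
7. Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3**(1), 168–195 (2012)
8. Kirches, C., Bock, H.G., Schlöder, J.P., Sager, S.: A factorization with update procedures for a KKT matrix arising in direct optimal control. Math. Program. Comput. **3**(4), 319–348 (2011)
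9. Lamakani, L., Pistikopoulos, E.N.: Advances in continuous-time multiparametric optimal control: the role of time-varying active constraints. arXiv:2610.02680 (2026)
10. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proc. 29th International Conference on Machine Learning (2012)
11. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19**, 213–219 (1980)
12. Nielsen, I., Axehill, D.: Low-rank modifications of Riccati factorizations for model predictive control. arXiv:1703.07589 (2017)
13. Papadopoulos, I.P.A., Hintermüller, M.: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026)
14. Pas, P., Patrinos, P.: Cyqlone: a parallel, high-performance linear solver for optimal control. arXiv:2512.09058 (2025)
15. Robbins, H.: Junction phenomena for optimal control with state-variable inequality constraints of third order. J. Optim. Theory Appl. **31**, 85–99 (1980)
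16. Van Loock, W., Pipeleers, G., Swevers, J.: B-spline parameterized optimal motion trajectories for robotic systems with guaranteed constraint satisfaction. Mech. Sci. **6**, 163–171 (2015)
17. Verschueren, R., Zanon, M., Quirynen, R., Diehl, M.: A sparsity preserving convexification procedure for indefinite quadratic programs arising in direct optimal control. SIAM J. Optim. **27**(3), 2085–2109 (2017)
18. Zaupa, A., Erickson, S., Johansson, M.: DAOCP: a dual active set solver for optimal control problems. arXiv:2609.33451 (2026)
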